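# A Short Proof of the Error Bound for Maximum Likelihood Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

The PART algorithm of Wang, Guo, Heller and Dunson merges parallel MCMC runs by means of adaptive histograms. Its main theorem bounds the Kullback–Leibler error of the histogram whose partition maximizes the likelihood. The original proof imports a uniform large deviation inequality for rectangular partitions and estimates the approximation error on three separate regions. In this article we give a short proof that needs neither step. Blocks of equal probability reduce the approximation error to one use of Cauchy–Schwarz, and a volume comparison reduces the sampling error to binomial tail bounds. We obtain the stated rate and constants under the stated sample size condition. We also make explicit the role of a constant $c_0$ that the original statement leaves unspecified.

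## 1 Introduction

Histograms are convenient for combining posterior samples from several machines, since histograms on a common partition can be multiplied block by block. The PART algorithm [1] is built on this fact. Its partition is learned from the samples, so an error bound must hold over a large family of partitions at once. The posterior may also be arbitrarily close to zero, which makes Kullback–Leibler (KL) error delicate. Theorem 1 of [1], called the main theorem in the supplement of that paper, deals with both difficulties.

Earlier work on adaptive histograms follows three lines. The first bounds the deviation of the empirical measure uniformly over partitions by combinatorial arguments [2, 3]. The second treats the histogram as a sieve maximum likelihood estimator and uses bracketing entropy [4], which gives Hellinger rates for trees with midpoint cuts [5]. The third studies partitions into blocks of equal empirical mass, such as Gessaman's blocks [6] and median trees [7, 8], where no likelihood is maximized.

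The proof in [1], the only one of this theorem that we know, belongs to the first line. Its work lies in two places. For the sampling error, it quotes an inequality of Chen and Zhao [2] that is uniform over all rectangular partitions. For the approximation error, it grows a midpoint tree, moves the cuts that leave too little mass, and sorts the leaves into two types. It then introduces a density threshold and bounds the KL integral on three regions.

We replace each part by one short lemma, proved in full. The first uses the population version of Gessaman's partition [6] and averages side lengths by mass, as in the analysis of median trees [7, 8]. The second uses the "continuous union bound" of PAC-Bayesian theory [9, 10]. These ideas are known; our contribution is to apply them so that the theorem follows with no counting of partitions and no density threshold. Section 2 describes the estimator and the argument, Section 3 states the result, and Section 4 discusses $c_0$. The proofs are in the supplementary materials.

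## 2 Method

Let $f\in C^1([0,1]^p)$ be a probability density with law $P$. Let $\hat P$ be the empirical measure of $N$ independent draws from $P$. We write $P\varphi=\int\varphi\,dP$, and $|A|$ for the volume of $A$. Put $D=\|f\|_\infty\ge1$ and $L=\|f'\|_\infty$. We use $L$ only through $|f(x)-f(y)|\le L\|x-y\|_1$. Since $\min f\le1$, this gives
$$D-1\le pL. \tag{1}$$

### 2.1 Space Partitioning

A *block* is a nonempty product of intervals $\prod_{q=1}^p(a_q,b_q]$. Let $\mathcal F_K$ be the family of partitions of $(0,1]^p$ into $K$ blocks. If block $A_k$ contains $n_k$ draws, the histogram equals $n_k/(N|A_k|)$ on $A_k$. The estimator $\hat f_{ML}$ of [1] is the histogram on a partition that solves
$$\max_{\{A_k\}\in\mathcal F_K}\ \frac1N\sum_{k=1}^K n_k\log\frac{n_k}{N|A_k|}\qquad\text{subject to}\quad \frac{n_k}{N}\ge c_0\rho,\quad |A_k|\ge\frac{\rho}{D}. \tag{2}$$
Everything below also holds if $\mathcal F_K$ is restricted to partitions made by recursive axis-parallel cuts.

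### 2.2 Approximation and Sampling Error

**Blocks of equal probability.** As in [1], we compare $\hat f_{ML}$ with a fixed reference histogram. Ours gives every block probability exactly $1/K$, so there are no light blocks to repair. A block may be long, but the side lengths are small on average, and this suffices.

**Shrinking the blocks.** A union of $K$ blocks is described by a point of $[0,1]^{2pK}$. The points describing a union with a large sampling error form a set of small volume. The constraint $|A_k|\ge\rho/D$ ensures that the slightly shrunken copies of a feasible union fill a larger volume. One of these copies must therefore have a small error.

## 3 Theory

Define $C_1=\log D+4pLD$ and
$$M=\max\{\log D,\,2\log K\},\qquad T=\sqrt{(p+1)\frac KN\log\Big(\frac{3eN}{K}\Big)\log\Big(\frac8\delta\Big)}.$$

**Theorem 1.** *Let $c_0,\delta\in(0,1)$ and $\rho=K^{-1-1/(2p)}$, and suppose that*
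$$N>2(1-c_0)^{-2}K^{1+1/(2p)}\log(2K/\delta).$$
*With probability at least $1-\delta$, problem (2) is feasible and every solution satisfies*
$$D_{KL}(f\|\hat f_{ML})\le(C_1+2\log K)K^{-\frac1{2p}}+\Big(8M+2\log\frac1{c_0}\Big)T. \tag{3}$$
*In particular, if $c_0\ge e^{-20M}$ or $K=1$, then*
$$D_{KL}(f\|\hat f_{ML})\le(C_1+2\log K)K^{-\frac1{2p}}+48\,MT. \tag{4}$$

Inequality (4) is exactly the bound in Theorem 1 of [1]. It covers every $c_0\in[10^{-12},1)$ for all $K$, $p$ and $f$, because $e^{-20M}\le2^{-40}<10^{-12}$ when $K\ge2$. The proof also covers $K<4^p$, where the construction in [1], which assumes $\rho\le1/(2K)$, does not apply.

## 4 The Constant $c_0$

In [1], problem (2) is posed for some unspecified $c_0$. The proof there bounds the histogram below by $\rho$, although the constraint gives only $c_0\rho$. The next result shows that this rarely matters, but that (4) cannot hold without any restriction. It is not needed for Theorem 1.

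**Proposition 1.**

*(a) Under the hypotheses of Theorem 1, if $(p+1)\log(8/\delta)\le\sqrt N$, then (4) holds with probability at least $1-\delta$, whatever the value of $c_0\in(0,1)$.*

*(b) Let $p=1$, $K=2$, $c_0=1/N$ and $\delta=e^{-N/8}$. There is a density $f\in C^1([0,1])$ such that, for all large $N$, the sample size condition holds and (4) fails with probability greater than $\delta$.*

## 5 Conclusion

The KL bound for maximum likelihood partitions follows from two elementary lemmas and the usual comparison of likelihoods. Like Theorem 1 of [1], our result concerns independent draws and the optimization problem (2), not the greedy search used in practice. We have not revisited the results of [1] on median cuts and aggregation, or the variants in its supplement for general $\rho$ and for several densities.

---

# Supplementary Materials

## Appendix A: Proof of Theorem 1

We use the Hoeffding and Chernoff bounds [11, 12]. For $Y\sim\mathrm{Bin}(N,\pi)$, $t>0$ and $c\in(0,1)$, they state that
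$$\Pr(\pi-Y/N>t)\le e^{-2Nt^2},\qquad \Pr(Y\le cN\pi)\le e^{-(1-c)^2N\pi/2}.$$

**Lemma 1.** *Recursive axis-parallel cuts produce a partition $\mathcal B\in\mathcal F_K$, depending only on $f$ and $K$, such that $P(B)=1/K$ for all $B\in\mathcal B$. The density $h$ equal to $P(B)/|B|$ on each $B$ satisfies*
$$D_{KL}(f\|h)\le2\sqrt{pL}\,K^{-\frac1{2p}}.$$

*Proof.* Let $m=\lfloor K^{1/p}\rfloor\ge K^{1/p}/2$. We cut along coordinates $q=1,\dots,p$ in turn, starting from the cube. Before stage $q$, each block has probability $k/K$ for some integer $k\ge m^{p-q+1}$.

- If $q<p$, cut it along coordinate $q$ into $m$ slabs, each of probability $\lfloor k/m\rfloor/K$ or $\lceil k/m\rceil/K$.
- If $q=p$, cut it into $k$ slabs of probability $1/K$.

These cuts exist because $P$ has a density.

Write $s_q(B)$ for the $q$th side length of $B$, and $s(B)=\sum_q s_q(B)$. At stage $q$, each slab has at most $2/m$ times the probability of its parent, since $k\ge m$. The $q$th sides of the slabs of one parent add up to $1$, and later stages do not change them. Hence
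$$\sum_{B\in\mathcal B}P(B)s_q(B)\le\frac2m,\qquad\text{and so}\qquad\sum_{B\in\mathcal B}P(B)s(B)\le4pK^{-1/p}.$$

On $B$ the value of $h$ is the average of $f$, so $f\le h+Ls(B)$. Now apply $\log(1+x)\le\sqrt x$, followed by Cauchy–Schwarz with $\sum_B|B|=1$:
$$D_{KL}(f\|h)\le\sum_BP(B)\log\Big(1+\frac{Ls(B)|B|}{P(B)}\Big)\le\sum_B\sqrt{|B|}\sqrt{LP(B)s(B)}\le\sqrt{4pLK^{-1/p}}.\qquad\blacksquare$$

**Lemma 2.** *Fix $v\in(0,1]$ and $\varepsilon\in(0,1/2)$, and put*
$$t=\sqrt{\frac KN\log\frac1{\varepsilon^pv}+\frac1{2N}\log\frac2\delta},\qquad\eta=\min\{1,\,2pD\varepsilon+t\}.$$
*With probability at least $1-\delta/2$, the following holds for every partition in $\mathcal F_K$ whose blocks have volume at least $v$, and every function $\varphi$ that is constant on its blocks:*
$$|P\varphi-\hat P\varphi|\le\eta\,(\max\varphi-\min\varphi).$$

*Proof.* Read $z\in[0,1]^{2pK}$ as the list of endpoints of $K$ boxes, and let $U_z$ be their union. The boxes may overlap or be empty. Call $z$ *bad* if $P(U_z)-\hat P(U_z)>t$. By Hoeffding's bound, each $z$ is bad with probability at most $e^{-2Nt^2}=\frac\delta2(\varepsilon^pv)^{2K}$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/2$ the bad set has volume less than $(\varepsilon^pv)^{2K}$. Assume this event.

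Let $U$ be a nonempty union of blocks from a partition as in the statement. List these blocks as $A_1,\dots,A_K$, with repetitions if needed. Move each endpoint inward by at most $\varepsilon$ times the length of its side. The resulting points $z$ fill a set of volume
$$\prod_{k=1}^K(\varepsilon^p|A_k|)^2\ge(\varepsilon^pv)^{2K},$$
so one of them is not bad. For this $z$ we have $U_z\subseteq U$. Each block loses at most a fraction $2p\varepsilon$ of its volume, so $|U\setminus U_z|\le2p\varepsilon$. Therefore
$$P(U)-\hat P(U)\le2pD\varepsilon+P(U_z)-\hat P(U_z)\le2pD\varepsilon+t.$$
The left side is also at most $1$, so it is at most $\eta$. Apply this to $U=\{\varphi>y\}$ and integrate over $y$ from $\min\varphi$ to $\max\varphi$. Then do the same for $-\varphi$. $\blacksquare$

**Proof of Theorem 1.** If $K=1$, then $\hat f_{ML}=1$ and the divergence is at most $\log D\le C_1$. So let $K\ge2$, and write $r=N/K$ and $u=K^{1/(2p)}$. The sample size condition gives
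$$r>2u\log(2K)>e. \tag{5}$$

Take $\mathcal B$ and $h$ from Lemma 1. Each block of $\mathcal B$ has volume at least $1/(KD)\ge\rho/D$. By Chernoff's bound, it violates the count constraint in (2) with probability at most $e^{-(1-c_0)^2r/2}\le\delta/(2K)$. Thus $\mathcal B$ is feasible with probability at least $1-\delta/2$. Assume that it is.

*Case $D>r$.* Here the first term of (3) already exceeds a trivial bound. Every block of a feasible partition contains a draw, so $\hat f_{ML}\ge1/N$. Using (1) and (5), which gives $D>e$, we get
$$D_{KL}(f\|\hat f_{ML})\le\log(DN)\le2\log D+\log K\le8(D-1)\log(2K)\le\frac{4pLD}{u}.$$

*Case $D\le r$.* Assume also the event of Lemma 2, with $v=\rho/D$ and $\varepsilon=r^{-2}$. The two events hold together with probability at least $1-\delta$. Since $1/\rho=u^{2p+1}\le r^{2p+1}$, we have $1/(\varepsilon^pv)\le r^{4p+2}$. Put $a=\log(3er)\ge3$ and $b=\log(8/\delta)\ge2$, so that $T^2=(p+1)ab/r$. Then
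$$t^2\le\frac{(4p+2)a+b}{r}\le2T^2,\qquad 2pD\varepsilon\le\frac{2p}{r}\le\frac{T^2}3.$$
Hence $\eta\le\min\{1,\,T^2/3+\sqrt2\,T\}\le2T$.

Let $\hat h$ be the empirical histogram on $\mathcal B$. Then $\hat P\log\hat f_{ML}\ge\hat P\log\hat h\ge\hat P\log h$. The first inequality holds because $\mathcal B$ is feasible, and the second because $\sum_B\hat P(B)\log(\hat P(B)/P(B))\ge0$. It follows that
$$D_{KL}(f\|\hat f_{ML})\le D_{KL}(f\|h)+(P-\hat P)\log h+(\hat P-P)\log\hat f_{ML}.$$
We have $1/K\le h\le D$ and $c_0\rho\le\hat f_{ML}\le D/\rho$. Lemmas 1 and 2 therefore give
$$D_{KL}(f\|\hat f_{ML})\le\frac{2\sqrt{pL}}{u}+2T\log\frac{D^2K}{c_0\rho^2}\le\frac{2\sqrt{pL}}{u}+\Big(8M+2\log\frac1{c_0}\Big)T, \tag{6}$$
where the last step uses $K/\rho^2\le K^4$. Since $2\sqrt{pL}\le4pL+\frac14\le C_1+2\log K$, this proves (3). If $\log(1/c_0)\le20M$, then (4) follows. $\blacksquare$

## Appendix B: Proof of Proposition 1

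**(a)** Only the case $K\ge2$, $D\le r$ needs attention, since the other cases used the first term of (3) alone. Because $\hat f_{ML}\ge1/N\ge\rho/N$, inequality (6) also holds with $\log N$ in place of $\log(1/c_0)$.

If $N\le K^{40}$, then $\log N\le20M$ and (4) follows. Otherwise $N>2^{40}$ and $u^2K\le K^2\le N^{1/20}$, so
$$(2uT\log N)^2\le4(\log N)^2\log(3eN)\,N^{-9/20}<1.$$
Indeed, the middle expression is below $0.4$ at $N=2^{40}$ and decreases from there on. Thus $2T\log N\le1/u$. Now (4) follows from $2\sqrt{pL}+1\le4pL+\frac54\le C_1+2\log K$.

**(b)** Fix a positive $C^1$ density $f\le1.8$ that equals $1.8$ on $[0,1/2]$. The sample size condition reads $N>N/\sqrt2+O(1)$, so it holds for large $N$. The right side of (4) is $O(\sqrt{\log N})$. Put $\gamma=\rho/D\in(0.19,0.2)$. A feasible partition is a cut at some $x\in[\gamma,1-\gamma]$ with a draw on each side.

Let $F$ be the empirical distribution function. Let $E$ be the event that the first $N-1$ draws lie in $(0,1/2]$, the last lies in $(1/2,1]$, and
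$$\sup_{0\le x\le1/2}|F(x)-2x|\le N^{-1/3}.$$
Given the first two conditions, the first $N-1$ draws are independent and uniform on $(0,1/2]$. The third condition then has probability tending to $1$, since the Kolmogorov–Smirnov distance is of order $N^{-1/2}$ in probability. As $\log(1/0.9)<1/8$, we get $\Pr(E)\ge0.05\cdot0.9^{N-1}>\delta$ for large $N$.

Assume $E$, with $N$ large. Writing $w=F(x)$, the objective in (2) is
$$S(x)=w\log\frac wx+(1-w)\log\frac{1-w}{1-x}.$$
Every feasible cut has $w>x$. So $S$ decreases between consecutive draws, and its maximum is attained.

We claim that $1-w=O(N^{-1/3})$ at a maximizer. For a feasible $x>1/2$ this is clear, since $1-w=1/N$. For $x\in[\gamma,1/2]$ we have $w\ge1/3$, $w/x\le2+O(N^{-1/3})$ and $1/(1-x)\le2$. Together with $\log(1-w)\le-w$, these give
$$S(x)\le\log2-\frac{1-w}{3}+O(N^{-1/3}).$$
The feasible cut at $1/2$ has $S(1/2)=\log2-O(N^{-1}\log N)$, and the claim follows.

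Consequently $\hat f_{ML}=O(N^{-1/3})$ on $(1-\gamma,1]$, while $\hat f_{ML}\le1/\gamma$ everywhere. Hence, on $E$,
$$D_{KL}(f\|\hat f_{ML})\ge\tfrac13P\big((1-\gamma,1]\big)\log N-O(1).$$
This exceeds the right side of (4) for large $N$. $\blacksquare$
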